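# KERNEL METHODS ALWAYS FIND RANDOM LABELS HARDEST TO FIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural networks fit random labels somewhat more slowly than true ones, and the slowdown is usually credited to the structure of natural data. We ask whether other data could have made the experiment come out the other way.

For least squares with a kernel, which includes infinitely wide networks in the lazy regime, they could not. For every kernel, every distribution and every sample size, corrupting the labels can only increase the expected area under the learning curve, at every rate of exponential discounting. We then prove that this is the only constraint: any two mixtures of exponentials that obey it are limits of learning curves on true and random labels. In particular, true labels can still take exponentially longer to reach a given loss.

The ordering depends on Euclidean geometry. It fails for every non-Euclidean norm penalty, and two-layer ReLU networks can need larger weights for true labels than for random ones.

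## 1 INTRODUCTION

The randomization test of Zhang et al. (2017) is remembered for showing that networks can fit random labels. It had a second outcome. Training slowed steadily as the labels were corrupted, and random labels on real images were slower even than pure noise images. Random labels have since served as the standard hard case for fitting a training set. But are they the hardest case? Could a data distribution have true labels that are more difficult than coin flips?

For a fixed training set the answer is clearly yes: give opposite labels to inputs that the model finds similar. One might expect a distribution to achieve the same with a rapidly oscillating target, such as a parity. The obvious argument against this is weak. With $c$ classes, a randomly labeled sample of size $n$ contains about $n/c$ correctly labeled examples, so true labels are no harder than random labels on a sample $c$ times as large. On ImageNet, $c=1000$. We compare the two at the same sample size.

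### 1.1 OUR CONTRIBUTIONS

We answer the question for kernel least squares, the model to which Zhang et al. turn for insight, and then examine where the answer stops being valid.

**A law for randomization tests.** We measure difficulty by the area under the training loss curve, with an arbitrary exponential discount. This one family of quantities also gives the optimal objective under weight decay, the squared norm of the minimum-norm interpolant, and the total loss incurred by SGD.

*In expectation, no distribution has labels that are harder for a kernel method than random labels.*

The examples need only be independent and identically distributed. We give an exact formula for the gap, determine when it vanishes, and prove a version for a single run. With time on a logarithmic scale, a companion inequality covers the experiments with random pixels.

**All possible learning curves.** One might hope for a stronger law, for instance that one curve stays below the other. There is none.

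*The inequality between discounted areas is the only relation between the two learning curves.*

As a consequence, random labels can reach loss $\varepsilon$ in time $O(\log(1/\varepsilon))$ while true, linearly separable labels need time $\Omega(1/\varepsilon)$.

**The role of the regularizer.** Among penalties by a squared norm, the law holds only for Euclidean norms. The ordering also reverses for two-layer ReLU networks without biases, on a mixture of two Gaussians.

### 1.2 RELATED WORK

Arora et al. (2019) express the training loss of a wide network through the projections of the labels on the eigenvectors of the kernel matrix. They observe experimentally that true labels favor the top eigenvectors. The approximate formulas of Jacot et al. (2020) and Canatar et al. (2021) suggest the same ordering when the features behave like Gaussians. Our inequality is exact and makes no assumption on the features or the target. Independent sampling matters: on the complete table of modular addition, Wang et al. (2026) show that random labels can lower the loss faster early in training.

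The closest result in spirit comes from convex geometry. Wagner & Welzl (2001) prove that, among absolutely continuous distributions, symmetric ones maximize the probability that the convex hull of a sample contains the origin. In our language, true binary labels are at least as likely as random ones to be linearly separable. This gives no information once the dimension exceeds the sample size, since every labeling is then separable.

Several of our tools have precedents. Buja et al. (1994) compare $\mathbb E|X+Y|$ with $\mathbb E|X-Y|$ for i.i.d. vectors by exhibiting a positive definite kernel, and we use the same device conditionally on the rest of the sample. The concavity used for random pixels is a relative of the concavity of mutual information in Gaussian channels (see Kireeva & Mourrat, 2023). Our description of all learning curves rests on an interpolation theorem of Ameur (2003).

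## 2 THE COST OF FITTING RANDOM LABELS

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d., with $n\ge2$. The feature vector $x_i$ lies in a separable real Hilbert space, and $K=[\langle x_i,x_j\rangle]_{ij}$ is the kernel matrix. The $c$ classes are encoded as the vertices of a regular simplex, which are unit vectors summing to zero. For two classes they are $\pm1$. At *corruption level* $p$, each label is independently replaced, with probability $p$, by a uniformly random class. Thus $p=0$ gives true labels and $p=1$ gives random labels. Let $Y$ be the matrix whose rows are the resulting labels.

We run gradient flow on $\frac14\sum_i|y_i-Wx_i|^2$ from $W=0$. With the neural tangent kernel, this describes an infinitely wide network whose initial output is zero (Jacot et al., 2018). The expected *learning curve* and its *discounted area* are

$$L_p(t)=\tfrac1n\,\mathbb E\operatorname{tr}Y^\top e^{-tK}Y,\qquad A_p(\lambda)=\int_0^\infty e^{-\lambda t}L_p(t)\,dt=\tfrac1n\,\mathbb E\operatorname{tr}Y^\top(K+\lambda I)^{-1}Y. \tag{1}$$

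### 2.1 CORRUPTED LABELS AND RANDOM PIXELS

**Theorem 1.** *For every distribution, every $n\ge2$ and every $\lambda>0$,*

$$A_p(\lambda)=A_1(\lambda)-(1-p)^2\Delta(\lambda),\qquad\text{where }\Delta(\lambda)\ge0.$$

*Moreover, $\Delta(\lambda)=0$ if and only if the vector measure $B\mapsto\mathbb E[y\,\mathbf 1\{x\in B\}]$ is invariant under $x\mapsto-x$. If the features include a nonzero constant coordinate, this happens only when the true label is itself uniform and independent of $x$.*

The proof, in Appendix A, writes $\Delta$ as a sum of squares. The key observation is that minus an off-diagonal entry of $(K+\lambda I)^{-1}$ is a positive definite kernel in the two examples that index it.

An experiment reports one run, and the area in one run need not be close to its mean. The ordering nevertheless persists. Let $\hat A_0,\hat A_1$ denote the areas in (1) before taking expectations, so that $\lambda\hat A_p\in[0,1]$.

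**Theorem 2.** *There is an absolute constant $C$ such that, if $|x|^2\le\kappa$ almost surely, then for all $\lambda,\varepsilon>0$,*

$$\Pr\big[\lambda\hat A_0(\lambda)>\lambda\hat A_1(\lambda)+\varepsilon\big]\le\frac{C(1+\kappa/\lambda)^2}{\varepsilon^2\,n^{1/4}}.$$

To compare different inputs, we measure the *progress* of a learning curve $L$ in logarithmic time:

$$J(\lambda)=\int_0^\infty\big(1-L(t)\big)e^{-\lambda t}\,\frac{dt}{t}.$$

Let a compact group act continuously on the images. *Scrambling* applies an independent uniformly random group element to each image and keeps its label.

**Theorem 3.** *Suppose that the kernel is bounded, continuous and invariant under the group. For every distribution, every $n\ge2$ and every $\lambda>0$, the progress on scrambled images is at least the progress on the original images with random labels.*

The kernel of a fully connected network is invariant under all orthogonal maps. Scrambling by pixel permutations is the "random pixels" experiment of Zhang et al. For images normalized to a sphere, scrambling by rotations produces normalized Gaussian noise. A single permutation shared by all images leaves the kernel matrix unchanged. For these networks, therefore, random labels make the least progress of all six of their settings, whatever the data. Theorems 2 and 3 are proved in Appendices B and C.

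### 2.2 IMPLICATIONS

**Weight decay, norms and SGD.** The quantity $n\lambda A_p(\lambda)$ is the expected minimum of $\sum_i|y_i-Wx_i|^2+\lambda\|W\|_F^2$. Letting $\lambda\to0$ gives a statement about interpolation.

**Corollary 1.** *Suppose that $K$ is almost surely invertible. The expected squared norm of the minimum-norm interpolant is nondecreasing in $p$. If $|x|=1$, so is the expected sum of the losses over all steps of SGD, for any constant step size in $(0,2)$ and any ordering of each epoch.*

The expectations here may be infinite.

**What a slowdown reveals.** With a bias term, every dependence between features and labels gives a strictly positive gap, although it may be tiny. This includes a parity presented to an affine model. The direction of the slowdown is thus no evidence that the model suits the data.

Its size is informative. Let $\hat f$ be ridge regression trained on examples $2,\dots,n$ with true labels, and let $H=(K+\lambda I)^{-1}$. The leave-one-out identity $(HY)_1=H_{11}(y_1-\hat f(x_1))$ gives

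$$\lambda\Delta(\lambda)=\mathbb E\,\big\langle y_1,\ \lambda H_{11}\hat f(x_1)\big\rangle .$$

The shrunken prediction $\lambda H_{11}\hat f(x_1)$ is the forecast of Vovk (2001) and Azoury & Warmuth (2001). The slowdown is exactly its correlation with a test label.

## 3 WHICH LEARNING CURVES ARE POSSIBLE

Expanding (1) shows that $L_p=(1-p)^2L_0+(1-(1-p)^2)L_1$, so the pair $(L_0,L_1)$ determines the whole corruption experiment. Call $f$ a *profile* if $f(t)=\int e^{-ts}d\nu(s)$ for a compactly supported probability measure $\nu$ on $[0,\infty)$. By the spectral theorem, every learning curve of a bounded kernel is a profile.

**Theorem 4.** *For profiles $f_0,f_1$, the following are equivalent.*

1. *$\int_0^\infty e^{-\lambda t}f_0(t)\,dt\le\int_0^\infty e^{-\lambda t}f_1(t)\,dt$ for all $\lambda>0$.*
2. *For all $\varepsilon,T>0$ and every sufficiently large $n$, some distribution has $|L_0-f_0|\le\varepsilon$ and $|L_1-f_1|\le\varepsilon$ on $[0,T]$.*

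*The distribution, which depends on $n$, can be taken to be finitely supported on a sphere, with two equally likely and linearly separable classes.*

So the curves may cross, and the time needed to reach a small loss can be ordered the wrong way by a wide margin.

**Corollary 2.** *For every $\varepsilon<1/12$ there is a linearly separable problem with $L_1(\log(2/\varepsilon))\le\varepsilon$ and $L_0(1/(12\varepsilon))>\varepsilon$.*

Both proofs are in Appendix D. The example has $f_1(t)=e^{-t}$. For this profile the order $1/\varepsilon$ is the worst possible, because condition 1 implies $tf_0(t)\le\int f_0\le\int f_1=1$.

## 4 THE ROLE OF THE REGULARIZER

Networks outside the lazy regime select features, and their weight penalty no longer acts as a Hilbert norm on functions. For linear models, any such change is enough to break the law. Given a norm on $\mathbb R^d$ and binary labels, consider

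$$\min_{w}\ \sum_{i=1}^n(y_i-\langle w,x_i\rangle)^2+\lambda\|w\|^2. \tag{2}$$

**Theorem 5.** *Fix $n\ge2$. The expectation of (2) under true labels is at most its expectation under random labels, for all distributions and all $\lambda>0$, if and only if the norm comes from an inner product.*

The reversal also occurs for networks on natural distributions. Write $\mathbb R^{2b}=E_+\oplus E_-$ with orthogonal summands of dimension $b$. Draw $y=\pm1$ uniformly, and draw $x$ from $N(0,I/b)$ on $E_y$. Let $R$ be the infimum of $\frac12\sum_j(a_j^2+|w_j|^2)$ over all networks

$$f(x)=\sum_j a_j\max\{\langle w_j,x\rangle,0\},$$

of any width, that satisfy $f(x_i)=y_i$ for all $i$.

**Theorem 6.** *There are constants $C,\gamma_0>0$ with the following property. Fix $\gamma\in(0,\gamma_0)$ and let $n=\lfloor2\gamma b\rfloor$. With probability tending to one as $b\to\infty$,*

$$R_{\rm true}\ge\sqrt{2n}\,\big(1+\tfrac12\gamma-C\gamma^{3/2}\big),\qquad R_{\rm random}\le\sqrt{2n}\,\big(1+\tfrac38\gamma+C\gamma^{3/2}\big).$$

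For small fixed $\gamma$, true labels cost a constant factor more. A neuron that serves one class must match the labels of that class, but only needs to be inactive on the other. Random labels spread the expensive equality constraints over both subspaces, while true labels crowd them into one. The proofs are in Appendix E.

## 5 CONCLUSION

For kernel least squares, the extra difficulty of random labels follows from independent sampling alone. It takes the form of an inequality between discounted areas, and no further relation between the two curves holds in general. For models that learn features, the ordering can depend on the data. Our results concern the square loss, and Theorem 6 concerns weight norms. They leave open how the training times compare for finite networks under cross-entropy.

## A PROOF OF THEOREM 1

Fix $\lambda>0$ and write $H=(K+\lambda I)^{-1}$. Given $x_3,\dots,x_n$, define

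$$S=\sum_{j\ge3}x_jx_j^\top,\quad u(x)=(S+\lambda I)^{-1/2}x,\quad \omega(x)=(1+|u(x)|^2)^{-1/2},\quad \psi(x)=\omega(x)u(x).$$

The map $\psi$ is an odd homeomorphism onto the open unit ball, and $\omega$ is even and positive.

**Lemma 1.** *Let $\rho=\langle\psi(x_1),\psi(x_2)\rangle$ and $\omega_i=\omega(x_i)$, and let $K_{\ge3}$ be the kernel matrix of $x_3,\dots,x_n$. Then*

$$\lambda H_{12}=-\omega_1\omega_2\,\frac{\rho}{1-\rho^2},\qquad \det(I+K/\lambda)=\det(I+K_{\ge3}/\lambda)\,\frac{1-\rho^2}{\omega_1^2\omega_2^2}.$$

*Proof.* Let $X$ have rows $x_3,\dots,x_n$. We have $I-X^\top(XX^\top+\lambda I)^{-1}X=\lambda(S+\lambda I)^{-1}$. Hence the Schur complement of $I+K/\lambda$ onto the first two indices is

$$\begin{pmatrix}1+|u(x_1)|^2&\langle u(x_1),u(x_2)\rangle\\ \langle u(x_1),u(x_2)\rangle&1+|u(x_2)|^2\end{pmatrix}=\begin{pmatrix}\omega_1^{-2}&\rho/(\omega_1\omega_2)\\ \rho/(\omega_1\omega_2)&\omega_2^{-2}\end{pmatrix}.$$

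Its inverse is the leading $2\times2$ block of $\lambda H$, and its determinant is the ratio of the two determinants. □

*Proof of Theorem 1.* Corruption preserves the length of each label. It acts independently on different examples and multiplies the conditional mean of each label by $1-p$. By exchangeability, in terms of the true labels,

$$A_p(\lambda)=\mathbb EH_{11}+(1-p)^2(n-1)\,\mathbb E\big[H_{12}\langle y_1,y_2\rangle\big].$$

Condition on examples $3,\dots,n$, which fixes $\omega$ and $\psi$. Expand $\rho/(1-\rho^2)=\sum_{k\ge0}\rho^{2k+1}$. We may integrate term by term, since $\omega_1\omega_2\sum_k|\rho|^{2k+1}=|\lambda H_{12}|\le1$. The first two examples are i.i.d., so

$$-\lambda\,\mathbb E\big[H_{12}\langle y_1,y_2\rangle\,\big|\,\text{examples }3,\dots,n\big]=\sum_{k\ge0}\Big|\,\mathbb E_{(x,y)}\big[\omega(x)\,\psi(x)^{\otimes(2k+1)}\otimes y\big]\Big|^2. \tag{3}$$

Thus $\Delta(\lambda)$ is $(n-1)/\lambda$ times the expectation of the right side, and is nonnegative.

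Let $m(B)=\mathbb E[y\mathbf 1\{x\in B\}]$. If $m$ is even, every term in (3) vanishes. Conversely, if $\Delta(\lambda)=0$, all terms vanish for some value of $S$. The power series of the sine then gives $\int\omega\sin\langle h,\psi\rangle\,dm=0$ for every $h$. So the odd part of the image of $\omega\,dm$ under $\psi$ has zero Fourier transform. Finite signed measures on a separable Hilbert space are determined by their Fourier transforms. The image is therefore even, and so is $m$.

With a nonzero constant coordinate, $m$ is carried by a hyperplane disjoint from its negative. It is then even only if it is zero, that is, if $\mathbb E[y\mid x]=0$. The vertices of a simplex are affinely independent, so this means that $y$ is uniform given $x$. □

*Proof of Corollary 1.* The minimum-norm interpolant $W_*$ has $\|W_*\|_F^2=\operatorname{tr}Y^\top K^{-1}Y$. The first claim follows from Theorem 1 by monotone convergence.

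SGD starts at $W_0=0$ and sets $W_{t+1}=W_t+\eta e_tx_{i_t}^\top$, where $e_t=y_{i_t}-W_tx_{i_t}=(W_*-W_t)x_{i_t}$. For unit inputs,

$$\|W_{t+1}-W_*\|_F^2=\|W_t-W_*\|_F^2-\eta(2-\eta)|e_t|^2.$$

Hence $e_t\to0$, and the movement within an epoch tends to zero. Each epoch visits every example, so all residuals tend to zero. The rows of $W_t$ lie in the span of the inputs, so $W_t\to W_*$. Summing gives $\sum_t|e_t|^2=\|W_*\|_F^2/(\eta(2-\eta))$. □

## B PROOF OF THEOREM 2

Put $B=\lambda H$ and $\beta=1+\kappa/\lambda$. Then $0\prec B\preceq I$, so $\sum_jB_{ij}^2\le B_{ii}\le1$. Also $B_{ii}\ge1/(B^{-1})_{ii}\ge1/\beta$. Let $M_{ij}=B_{ij}\langle y_i,y_j\rangle$ for $i\ne j$ and $M_{ii}=0$, and set $U=\frac1n\sum_{i,j}M_{ij}$. Then $\lambda(\hat A_0-\hat A_1)=U-U'$, where $U'$ is the same quantity for random labels. Since $\mathbb EU'^2\le2/n$, it suffices by Markov's inequality to prove

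$$\mathbb E\max\{U,0\}^2=O(\beta^2n^{-1/4}).$$

We estimate $U$ from a small random subset, on which concentration is available. Let $\xi_i$ be independent Bernoulli$(\delta)$ variables, let $\Lambda=\{i:\xi_i=1\}$, and put $Z=\sum_{i,j\in\Lambda}M_{ij}$. Given the data, $Z$ has mean $\delta^2nU$ and variance at most

$$4\delta^3|M\mathbf 1|^2+2\delta^2\|M\|_F^2\le18\delta^2n. \tag{4}$$

Here we used $(M\mathbf 1)_i=\langle y_i,(BY)_i\rangle-B_{ii}$, which gives $|M\mathbf 1|\le2\sqrt n$.

Next let $\mathcal F$ be generated by $\Lambda$ and the examples outside $\Lambda$. By (3), $\mathbb E[Z\mid\mathcal F]\le0$. Deleting an example $i\in\Lambda$ from the sample replaces $B$ by $B-Be_ie_i^\top B/B_{ii}$, whose $i$th row and column vanish. This decreases $Z$ by

$$\frac{|r_i|^2}{B_{ii}}-\frac{\sum_{j\in\Lambda}B_{ij}^2}{B_{ii}},\qquad r_i=\sum_{j\in\Lambda}B_{ij}y_j.$$

The second fraction lies in $[0,1]$. The Efron–Stein inequality therefore gives

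$$\mathbb E\operatorname{Var}(Z\mid\mathcal F)\le\mathbb E\sum_i\xi_i\,(\beta^2|r_i|^4+1).$$

When $\xi_i=1$,

$$r_i=\delta(BY)_i+(1-\delta)B_{ii}y_i+\sum_{j\ne i}(\xi_j-\delta)B_{ij}y_j.$$

Given the data, the last sum has fourth moment at most $3(\sum_jB_{ij}^2)^2\le3$. Also $\sum_i|(BY)_i|^4\le\|BY\|_F^4\le n^2$. Hence

$$\mathbb E\operatorname{Var}(Z\mid\mathcal F)=O\big(\beta^2(\delta^5n^2+\delta n)\big). \tag{5}$$

Finally, $\delta^2nU\le|\delta^2nU-Z|+|Z-\mathbb E[Z\mid\mathcal F]|$. By (4) and (5), $\mathbb E\max\{U,0\}^2=O(\beta^2(\delta+\delta^{-3}n^{-1}))$. Take $\delta=n^{-1/4}$. □

## C PROOF OF THEOREM 3

For a distribution $\mu$ of images, let $F(\mu)=\mathbb E\log\det(I+K/\lambda)$.

**Lemma 2.** *For a bounded kernel, $F$ is concave.*

*Proof.* Along a segment $\mu_\tau=\mu+\tau\nu$ of probability measures, $F$ is a polynomial in $\tau$. Its second derivative is

$$n(n-1)\,\mathbb E\iint\log\det(I+K/\lambda)\,d\nu(x_1)\,d\nu(x_2),$$

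with $x_3,\dots,x_n$ drawn from $\mu_\tau$. Since $\nu$ has total mass zero, any term that does not depend on both $x_1$ and $x_2$ integrates to zero. By Lemma 1, only $\log(1-\rho^2)$ remains. As the kernel is bounded, $|\rho|$ is bounded away from $1$, and the double integral equals

$$-\sum_{k\ge1}\frac1k\Big|\int\psi^{\otimes2k}d\nu\Big|^2\le0.\qquad\square$$

*Proof of Theorem 3.* Let $\bar\mu$ be the average of the translates $g\mu$ over the group. By invariance and concavity,

$$F(\mu)=F(g\mu)\le F(\bar\mu)+\int h\,d(g\mu-\bar\mu),$$

where $h(x)=n\,\mathbb E_{\bar\mu}[\log\det(I+K/\lambda)\mid x_1=x]$ is bounded. Averaging over $g$ gives $F(\mu)\le F(\bar\mu)$.

For random labels, $L(t)=\frac1n\mathbb E\operatorname{tr}e^{-tK}$. Since $\int_0^\infty(1-e^{-ts})e^{-\lambda t}dt/t=\log(1+s/\lambda)$, their progress is $F/n$. For any labels, Tonelli's theorem gives $J(\lambda)=\int_\lambda^\infty(1/s-A(s))\,ds$. Theorem 1, applied to the scrambled distribution, now shows that its progress is at least $F(\bar\mu)/n\ge F(\mu)/n$. □

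## D PROOF OF THEOREM 4

We use the following finite-dimensional case of the theorem of Ameur (2003). *Let $D_0,D_1$ be real positive definite matrices, possibly of different sizes, and let $v_0,v_1$ be real vectors such that*

$$\langle v_1,D_1(D_1+\lambda I)^{-1}v_1\rangle\le\langle v_0,D_0(D_0+\lambda I)^{-1}v_0\rangle\quad\text{for all }\lambda>0.$$

*Then there is a real matrix $Q$ with $Qv_0=v_1$, $Q^\top Q\preceq I$ and $Q^\top D_1Q\preceq D_0$.*

**Lemma 3.** *Suppose that $f_0,f_1$ satisfy condition 1, and let $\varepsilon,T>0$. There are matrices $G\succeq D\succ0$, with $D$ diagonal, and a unit vector $v$ with positive entries, such that on $[0,T]$*

$$|\langle v,e^{-tG}v\rangle-f_0(t)|\le\varepsilon,\qquad|\langle v,e^{-tD}v\rangle-f_1(t)|\le\varepsilon.$$

*Proof.* Condition 1 says that $\int(s+\lambda)^{-1}d\nu_0\le\int(s+\lambda)^{-1}d\nu_1$ for the measures defining the profiles. Round $\nu_0$ up and $\nu_1$ down to multiples of a small $\eta>0$, and shift both to the right by $\eta$. The inequality persists, and the profiles change by at most $2\eta T$ on $[0,T]$.

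Let $D_k$ be the diagonal matrix of the atoms of $\nu_k$, and let $v_k$ list the square roots of their masses. Since $s/(s+\lambda)=1-\lambda/(s+\lambda)$, Ameur's theorem applies. With its matrix $Q$, set

$$V=\begin{pmatrix}Q\\(I-Q^\top Q)^{1/2}\end{pmatrix},\qquad D=D_1\oplus0,\qquad G=V(D_0+\eta I)V^\top+\theta(I-VV^\top).$$

The matrix $V$ is an isometry. As $|Qv_0|=|v_0|$, the vector $v=Vv_0$ equals $(v_1,0)$. Its spectral measure is $\nu_1$ under $D$, and $\nu_0$ shifted by $\eta$ under $G$.

Decompose $G-D$ along the range of $V$ and its orthogonal complement. Since $V^\top DV\preceq D_0$, the diagonal blocks are at least $\eta I$ and $(\theta-\|D\|)I$. The off-diagonal block has norm at most $\|D\|$. So $G\succeq D$ for large $\theta$.

Finally, add $\eta I$ to both $D$ and $G$, and move $v$ by at most $\eta$ to a unit vector with positive entries. The total error is $O(\eta(1+T))$. □

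*Proof of Theorem 4.* Condition 2 implies condition 1 by Theorem 1, on letting $\varepsilon\to0$ and $T\to\infty$, because all curves take values in $[0,1]$.

For the converse, take $G,D,v$ from Lemma 3, of size $N$. It suffices to construct distributions whose curves converge to $\langle v,e^{-tG}v\rangle$ and $\langle v,e^{-tD}v\rangle$ as $n\to\infty$. Pointwise convergence is enough, since the curves are monotone and the limits are continuous.

Choose $q_1,\dots,q_N\in\mathbb R^N$ with $v_jv_k\langle q_j,q_k\rangle=(G-D)_{jk}$. Put $\kappa=1+\max_j(D_{jj}+|q_j|^2)$ and $c_j=(\kappa-D_{jj}-|q_j|^2/n)^{1/2}\ge1$. Independently draw a type $j$ with probability $v_j^2$, a uniform index $a\in\{1,\dots,n^3\}$, and uniform signs $s,y$. The example has label $y$ and input

$$x=y\,\big(\sqrt{D_{jj}}\,e_a,\ q_j/\sqrt n,\ s\,c_j\big).$$

All inputs have squared norm $\kappa$, and the vector $(\sum_ae_a,0,0)$ separates the classes.

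With probability at least $1-1/n$ the sampled indices are distinct, and we condition on this. The matrix $\tilde K=[y_iy_lK_{il}]_{il}$ then equals $K'+zz^\top$, where

$$K'=\operatorname{diag}(D_{j_ij_i})+\tfrac1n\big[\langle q_{j_i},q_{j_l}\rangle\big]_{il},\qquad z_i=s_ic_{j_i}.$$

*Random labels.* Averaged over the labels, the loss is $\frac1n\operatorname{tr}e^{-t\tilde K}$. The matrix $\tilde K$ exceeds $\operatorname{diag}(D_{j_ij_i})$ by a positive semidefinite matrix of rank at most $N+1$. By eigenvalue interlacing, $L_1(t)\to\sum_jv_j^2e^{-tD_{jj}}=\langle v,e^{-tD}v\rangle$.

*True labels.* The loss is $\frac1n\mathbf 1^\top e^{-t\tilde K}\mathbf 1$. Let $\hat v_j$ be the square root of the empirical frequency of type $j$, so that $\hat v\to v$ in probability. The vectors that are constant on each type form an invariant subspace of $K'$. In the basis of normalized indicators, $K'$ acts on it as $D+[\hat v_j\hat v_k\langle q_j,q_k\rangle]_{jk}$, which tends to $G$, and $\mathbf 1/\sqrt n$ has coordinates $\hat v$. With $H'=(K'+\lambda I)^{-1}$, bounded convergence gives

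$$\tfrac1n\,\mathbb E\,\mathbf 1^\top H'\mathbf 1\to\langle v,(G+\lambda I)^{-1}v\rangle.$$

By the Sherman–Morrison formula, adding $zz^\top$ to $K'$ lowers $\frac1n\mathbf 1^\top H'\mathbf 1$ by

$$\frac{(\mathbf 1^\top H'z)^2}{n\,(1+z^\top H'z)}.$$

The numerator has mean at most $\kappa n/\lambda^2$ over the signs $s_i$. Since $\|K'\|\le2\kappa$, we have $z^\top H'z\ge n/(2\kappa+\lambda)$. The expected correction is thus $O(1/n)$, and

$$\tfrac1n\mathbb E\,\mathbf 1^\top(\tilde K+\lambda I)^{-1}\mathbf 1\to\langle v,(G+\lambda I)^{-1}v\rangle\quad\text{for every }\lambda>0.$$

The functions $(s+\lambda)^{-1}$ span a dense subspace of $C_0[0,\infty)$. Hence $L_0(t)\to\langle v,e^{-tG}v\rangle$ for $t>0$, and both sides equal $1$ at $t=0$. □

*Proof of Corollary 2.* Let $a=12\varepsilon$, $f_1(t)=e^{-t}$ and $f_0(t)=\frac a2e^{-at}+(1-\frac a2)e^{-2t}$. Condition 1 reduces to

$$\tfrac a2(1-a)(2+\lambda)\le(1-\tfrac a2)(a+\lambda),$$

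which holds coefficient by coefficient. We have $f_1(\log(2/\varepsilon))=\varepsilon/2$ and $f_0(1/a)\ge6\varepsilon/e>2\varepsilon$. Apply Theorem 4 with accuracy $\varepsilon/2$. □

## E PROOFS OF THEOREMS 5 AND 6

*Proof of Theorem 5.* For a Euclidean norm, the inequality is Theorem 1 after a linear change of variables.

Conversely, assume the inequality, and let $\|\cdot\|_*$ be the dual norm. Take a finitely supported distribution and put $z_i=y_ix_i$. As $\lambda\to\infty$, the value of (2) is $n-\lambda^{-1}\|\sum_iz_i\|_*^2+o(\lambda^{-1})$. Hence, for independent uniform signs $\sigma_i$,

$$\mathbb E\Big\|\sum_iz_i\Big\|_*^2\ge\mathbb E\Big\|\sum_i\sigma_iz_i\Big\|_*^2.$$

Mix the distribution with an atom at $x=0$ of mass $1-\delta$. Samples with at most one nonzero input contribute equally to both sides. The terms of order $\delta^2$ therefore give

$$\mathbb E\,k(z_1,z_2)\ge0,\qquad k(z,z')=\|z+z'\|_*^2-\|z-z'\|_*^2.$$

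This holds for every finitely supported law of $z$. Since $k$ is odd in each argument, negative coefficients can be absorbed into the vectors. So $k$ is a positive definite kernel, and we may write $k(z,z')=\langle\Phi(z),\Phi(z')\rangle$.

From $k(sz,tz)=4st\|z\|_*^2$ we get $|\Phi(tz)-t\Phi(z)|^2=0$, and hence $k(z,z')=k(tz,z')/t$ for $t\ne0$. The rest is classical (compare James, 1945). If $\|\cdot\|_*^2$ is differentiable at $z'$, letting $t\to0$ shows that $k(\cdot,z')$ is linear. Such points are dense, so $k$ is bilinear by continuity and symmetry. Thus $\|z\|_*^2=k(z,z)/4$ is a quadratic form, and both norms are Euclidean. □

*Proof of Theorem 6.* Rescaling each neuron shows that $R$ is the infimum of $\sum_j|a_j||w_j|$. All estimates below hold with probability tending to one, and the constants in $O(\cdot)$ are absolute. Since $\gamma$ is fixed, errors $o(1)$ are absorbed in powers of $\gamma$.

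Consider the $m=(1+o(1))n/2$ inputs in one of the two subspaces, and write their Gram matrix as $\Gamma=I+E$. The standard bound on the extreme singular values of a Gaussian matrix gives $\|E\|\le2\sqrt\gamma+\gamma+o(1)\le3\sqrt\gamma$. We choose $\gamma_0$ so that this is at most $1/6$.

Let $s=\sum_ix_i$ and $g=E\mathbf 1$. We have $|s|^2=(1+o(1))m$, and the vectors $x_i-s/m$ are jointly independent of $s$. We can therefore write

$$g_i=\langle x_i,s\rangle-1=\frac{|s|^2}m-1+\frac{|s|}{\sqrt b}(\zeta_i-\bar\zeta)$$

with independent standard Gaussians $\zeta_i$ of average $\bar\zeta$. In particular,

$$|g-\sqrt\gamma\,\zeta|=o(\sqrt m),\qquad\mathbf 1^\top g=o(m),\qquad|g|^2=(\gamma+o(1))m. \tag{6}$$

*True labels.* Let $\alpha$ be $\mathbf 1-g$ with its entries clipped to $[\frac12,\frac32]$, and write $\alpha=\mathbf 1-g+h$. Each $h_i$ is a 1-Lipschitz function of $g_i$ that is bounded by $8g_i^4$. So (6) gives $|h|=O(\gamma^2\sqrt m)$. Put $r=\mathbf 1-\Gamma\alpha=Eg-\Gamma h$. Then

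$$|r|=O(\gamma\sqrt m),\qquad \mathbf 1^\top\alpha=m(1+O(\gamma^2)),\qquad \alpha^\top r=|g|^2+O(\gamma^{3/2}m).$$

Therefore $\alpha^\top\Gamma\alpha=\mathbf 1^\top\alpha-\alpha^\top r=m(1-\gamma+O(\gamma^{3/2}))$. For any set $\Lambda$ of indices,

$$\Big|\sum_{i\in\Lambda}\alpha_ix_i\Big|^2\le\alpha^\top\Gamma\alpha+\sum_{i\notin\Lambda}\alpha_i\big(-2+2r_i+\|\Gamma\|\alpha_i\big)\le\alpha^\top\Gamma\alpha+6|r|^2=:\tau^2.$$

The second inequality uses $\|\Gamma\|\alpha_i\le\frac74$ and $2r_i-\frac14\le4r_i^2$. Taking $\Lambda$ to be the set on which a neuron is active, we obtain

$$\sum_i\alpha_i\max\{\langle w,x_i\rangle,0\}\le\tau|w|\quad\text{for every }w.$$

On the inputs in $E_+$, an interpolating network equals $1$. Summing these equations with weights $\alpha_i$ and dropping the neurons with $a_j<0$ gives

$$\sum_{a_j>0}a_j|w_j|\ge\frac{\mathbf 1^\top\alpha}\tau=\sqrt{n/2}\,\big(1+\tfrac12\gamma+O(\gamma^{3/2})\big).$$

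The inputs in $E_-$ give the same bound for the neurons with $a_j<0$. Adding the two proves the first inequality.

*Random labels.* Split the inputs in one subspace by label into sets $P$ and $N$, each of size $(1+o(1))m/2$. Applying (6) to $P$ shows that $\mathbf 1_P^\top E\mathbf 1_P=o(m)$, and that $E\mathbf 1_P$ has squared norm $(\gamma/4+o(1))m$ on $P$. Given the inputs in $P$, its entries on $N$ are independent centered Gaussians of variance $\gamma/2+o(1)$.

Let $q_i=\min\{(E\mathbf 1_P)_i,0\}$ on $N$, and let $q_i=0$ on $P$. Then

$$|E\mathbf 1_P|^2=(\gamma/2+o(1))m,\qquad q^\top E\mathbf 1_P=|q|^2=(\gamma/8+o(1))m.$$

Set $z=\mathbf 1_P+q$. The shortest vector $w$ in the subspace with $\langle w,x_i\rangle=z_i$ for all $i$ satisfies

$$\begin{aligned}|w|^2=z^\top\Gamma^{-1}z&=|z|^2-z^\top Ez+|Ez|^2+O(\gamma^{3/2}m)\\&=m\big(\tfrac12+\tfrac\gamma8-\tfrac\gamma4+\tfrac\gamma2+O(\gamma^{3/2})\big).\end{aligned}$$

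Let $w_+$ be the sum of these vectors over the two subspaces. Then $|w_+|^2=\frac n2(1+\frac34\gamma+O(\gamma^{3/2}))$. The neuron $\max\{\langle w_+,x\rangle,0\}$ equals $1$ on every positively labeled input and $0$ on every other input. Construct $w_-$ in the same way for the negative labels. The difference of the two neurons interpolates, so

$$R_{\rm random}\le|w_+|+|w_-|=\sqrt{2n}\,\big(1+\tfrac38\gamma+O(\gamma^{3/2})\big).\qquad\square$$
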